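\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\negl}{O(K^{-\infty})}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal bailouts in the drift controlled supercooled Stefan problem are NP-hard to compute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of the mean-field bailout problem of Cuchiero, Reisinger and Rigger. The model has a one-dimensional state, a continuum of exchangeable banks and no network, yet we prove that it is NP-hard. Fix any positive rational interaction strength and cap on the injection rate, and let the horizon, the default penalty and a piecewise constant initial density be given in binary. It is then NP-hard to distinguish instances in which every optimal strategy saves at least $99\%$ of the banks from instances in which every optimal strategy loses at least $99\%$. This holds for densities arbitrarily close to the weak feedback regime. The reduction is from Subset Sum, so the hardness is in the weak sense. We also construct instances with polynomially bounded data whose objective has exponentially many local minimisers, each with at least $3/2$ times the optimal value. Both results rest on a formula for the time of the systemic event in a family of near-critical systems, valid for all admissible controls.
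\end{abstract}

\section{Introduction}

In this paper, we prove limits on what can be computed in the bailout model of Cuchiero, Reisinger and Rigger \cite{CRR}. We begin by recalling the dynamics and the optimisation problem. We then place our question in the literature and summarise the results.

\subsection{Default contagion with capital injections}

The equity of a representative bank in a large homogeneous system is modelled by
\begin{equation}\label{eq:model}
X_t=X_{0-}+\int_0^t\beta_s\,ds+B_t-\Lambda_t,\qquad
\Lambda_t=\alpha\,\pp\Big(\inf_{0\le s\le t}X_s\le0\Big).
\end{equation}
Here $X_{0-}\ge0$ has density $f$, $B$ is an independent Brownian motion, and $\beta_t\in[0,b_{\max}]$ is the rate at which a central agent pays the bank. A bank defaults when its equity reaches zero. The fraction $L_t=\Lambda_t/\alpha$ of defaulted banks lowers the equity of all others, with strength $\alpha>0$.

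For $\beta=0$, this is the probabilistic form of the supercooled Stefan problem \cite{HLS,NS,DNS}. The loss may jump, and a jump is read as a systemic event. In the \emph{weak feedback regime} $\alpha\|f\|_\infty<1$, the uncontrolled system has no jumps \cite{LS}. Since \eqref{eq:model} can have several solutions, we always use the minimal one, as in \cite{CRR,CRS}.

\subsection{The central agent's problem and its complexity}

Given a horizon $T$ and a default penalty $\gamma>0$, the agent minimises
\begin{equation}\label{eq:J}
J(\beta)=C_T(\beta)+\gamma L_{T-}(\beta),\qquad C_T(\beta)=\E\int_0^T\beta_t\,dt.
\end{equation}
We write $V=\inf J$. This is the Lagrangian form of the constrained problem
\begin{equation}\label{eq:constr}
\inf\{C_T(\beta):L_{T-}(\beta)\le\delta\}.
\end{equation}

It is shown in \cite{CRR} that $J$ has a minimiser and that $V$ is the limit of the values of slightly perturbed finite systems. Strategies are then computed by a policy gradient method for a regularised problem. The method converges quickly in experiments, but no convergence proof is available, and the authors point to the linear convergence theorem of \cite{RSZ} for problems without interaction.

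One might therefore hope to improve the existence theorem in two ways. The first is an algorithm that computes $p$ digits of $V$, or the optimal loss to a few percent, in time polynomial in $p$ and in the length of the data. The second is a proof that a locally optimal strategy which averts the systemic event is close to optimal. We show that the first is impossible unless $\mathrm P=\mathrm{NP}$, and that the second is false.

\subsection{Relation to the literature}

\subsubsection*{Complexity of bailouts}

Optimal bailouts in finite financial networks are NP-hard in several formulations \cite{JP,EW,KM}. The closest result is that of Jackson and Pernoud \cite{JP}, who reduce from the Partition problem. In these works the combinatorial structure is part of the model: there are finitely many banks with individual liabilities, and each is either rescued or not. Dasaratha, Venkatesh and Vohra \cite{DVV} show that passing to a continuum can remove the difficulty. For large diversified block networks, in a static model, they obtain a simple index policy that is asymptotically optimal.

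The model \eqref{eq:model} is a fully diversified continuum with a single block. Our results show that its dynamics alone restore the hardness. We are not aware of an earlier complexity lower bound for this model, or for related controlled contagion models such as \cite{HJ}. The last step of our reduction uses the classical idea that concave costs force a continuous allocation to be all-or-nothing \cite{Sahni}. The work lies in producing such costs from \eqref{eq:model}, where $C_T$ is linear.

\subsubsection*{Near-critical fronts}

Dembo and Tsai \cite{DT} study an uncontrolled particle system at the critical density. In their scaling limit, the time at which the front reaches a level is twice the integral of the positive part of the cumulative initial deficit of particles; see also \cite{BFH}. Theorem \ref{thm:time} is a controlled mean-field counterpart of that formula, with an error that is uniform over all admissible controls.

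Its proof uses three known ideas. We test the equation by It\^o's formula, as in \cite[Theorem 1.1]{HLS} and \cite[Proposition 1.1]{BH}. We apply a maximum principle to the integrated density, the quantity that appears in the solvability criteria of \cite{FP} and \cite[Corollary 3.2]{BH}. We use that minimality restricts jumps, as in \cite{CRS}. In Section \ref{sec:hard} we also use the link between the heat semigroup, rearrangement and perimeter; see \cite{Ledoux}.

\subsection{Contributions and findings}

Because of the cap, money has to be paid well before a default cascade arrives. In the meantime, the noise mixes subsidised and unsubsidised banks. Near each edge of a subsidised range of equity values there is thus a layer in which the subsidy is too thin to slow the cascade. In our instances, the resulting waste is a fixed cost per range. The agent then prefers to rescue a range completely or not at all, and has to choose ranges whose delays add up to the time needed to reach the horizon.

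For any fixed rational $\alpha,b_{\max}>0$, our contributions are the following.
\begin{itemize}
\item For a family of near-critical initial densities, we express the time of the systemic event under any admissible control through a static functional (Theorem \ref{thm:time}).
\item For $T$, $\gamma$ and a step density $f$ given in binary, we prove that it is NP-hard to decide whether the optimal loss is at most $\eta$ or at least $1-\eta$. This holds for every $\eta\in(0,1/2)$, even if $\alpha\|f\|_\infty\le1+\eta$ (Theorem \ref{thm:np}). It is also NP-hard to compute $p$ digits of the values of \eqref{eq:J} and \eqref{eq:constr} (Corollary \ref{cor:np}).
\item Without any complexity assumption, we give instances with $O(n)$ steps and polynomially bounded data in which $J$ has $\binom{n}{n/2}$ local minimisers. Each averts the systemic event and satisfies $J\ge\frac32V$ (Theorem \ref{thm:local}).
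\end{itemize}
These are worst-case results for the unregularised problem. Remark \ref{rem:scope} describes their scope.

\section{Reduction to a static problem}\label{sec:static}

In this section, we introduce the near-critical systems and determine when they collapse.

\subsection{The model setup}\label{sec:setup}

A reference space is a filtered probability space carrying a Brownian motion $B$ and an $\mathcal F_0$-measurable $X_{0-}$ with density $f$. A control is a progressively measurable process with values in $[0,b_{\max}]$ that vanishes after $T$. As in \cite{CRR}, infima run over all controls on all reference spaces. Put
\[
A_t=\int_0^t\beta_s\,ds,\qquad Z_t=X_{0-}+B_t+A_t,\qquad
\Gamma[\ell]_t=\alpha\,\pp\Big(\inf_{s\le t}(Z_s-\ell_s)\le0\Big),
\]
where $\ell:[0,\infty)\to[0,\alpha]$ is nondecreasing and c\`adl\`ag. We use two facts from \cite{CRR}.
\begin{enumerate}
\item[(F1)] The minimal solution $\Lambda$ exists and is the limit of the iterates $\Gamma^{(k)}[0]$ at its continuity points \cite[Theorem 2.1]{CRR}. As $\Gamma$ is monotone, $\Gamma[\ell]\le\ell$ implies $\Lambda\le\ell$.
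\item[(F2)] Every sequence of controls has a subsequence along which $(X^k_{0-},B^k,\beta^k)$ converges in law to a triple $(X_{0-},B,\beta)$ on a reference space, with $J(\beta)\le\liminf J(\beta^k)$. The third component carries the weak $L^2$ topology. See \cite[Theorems 2.2 and 2.4 and their proofs]{CRR}.
\end{enumerate}
The default time is $\tau=\inf\{t\ge0:Z_t\le\Lambda_t\}$.

For $\lambda>0$, the scaling $X_t\mapsto\lambda X_{t/\lambda^2}$ acts on the data by
\begin{equation}\label{eq:scaling}
(\alpha,b_{\max},T,\gamma,f)\mapsto
\big(\lambda\alpha,\ b_{\max}/\lambda,\ \lambda^2T,\ \lambda\gamma,\ \lambda^{-1}f(\cdot/\lambda)\big).
\end{equation}
It multiplies $C_T$ and $J$ by $\lambda$, and it preserves $L_{T-}$, $\alpha\|f\|_\infty$ and $\alpha b_{\max}$.

\subsection{A family of near-critical systems}\label{sec:family}

Let $K$ be a sufficiently large integer. We work with
\begin{equation}\label{eq:param}
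R=K^3,\quad b_{\max}=\eps=K^{-13},\quad K^{12}\le\alpha\le K^{14},\quad
T=1+2\eps D,\quad 0\le D\le R.
\end{equation}
By \eqref{eq:scaling}, any prescribed pair $(\alpha,b_{\max})$ can be brought to this form once $K$ is large. Constants in $O(\cdot)$ are absolute. We call a quantity \emph{negligible}, and write $\negl$, if it is $O(K^{-p})$ for every $p$. The heat semigroup is $H_t\varphi(x)=\E\varphi(x+B_t)$, and $p_t$ is its kernel.

Let $q^\circ:\R\to[0,2]$ be a step function with $q^\circ=0$ on $(-\infty,7K)$ and $q^\circ=2$ on $[R,\infty)$. Define
\[
q(x)=\int_{x-1/2}^{x+1/2}q^\circ(y)\,dy,\qquad \bar q=H_1q,\qquad
\vartheta(x)=\frac2{K^2}\big(\min(x,K-x)\big)^+.
\]
The tent $\vartheta$ has integral $1/2$ and is symmetric about $K/2$. The initial density is given by
\begin{equation}\label{eq:f}
\alpha f=(1-\vartheta'+\eps q')\,\one_{[0,\alpha-2\eps]}.
\end{equation}
It is a step function of integral one, and $|\alpha f-1|\le2K^{-2}$ on its support. There,
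\begin{equation}\label{eq:cdf}
\alpha\,\pp(X_{0-}\le x)-x=\eps q(x)-\vartheta(x).
\end{equation}
The left side is the amount by which the failure of all banks below $x$ would overshoot the level $x$. The tent holds the cascade back until about time $1$. The function $q$ specifies how much subsidy is needed to slow it at higher levels.

\subsection{The time of the systemic event}

A \emph{profile} is a function of the form
\[
h=\int_0^1H_{1-r}\,a(r,\cdot)\,dr,
\]
where $a:[0,1]\times\R\to[0,1]$ is measurable and $a(r,y)=0$ for $y\notin[K/2,2R]$. A profile takes values in $[0,1]$. It is $1$-Lipschitz, because $\frac12\int_0^1\|p_r'\|_{L^1}dr=\sqrt{2/\pi}$. We write $h_G$ for the profile with $a(r,\cdot)=\one_G$.

For a control $\beta$ and an interval $I$, we normalise the total cost and the cost attributed to $I$ as
\[
c(\beta)=\frac\alpha\eps\,C_T(\beta),\qquad
\kappa_I(\beta)=\frac\alpha\eps\,\E\big[A_1\one_{\{X_{0-}+B_1\in I\}}\big].
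\]

\begin{theorem}\label{thm:time}
Assume \eqref{eq:param} and \eqref{eq:f}. To every control $\beta$ one can associate a time $t^*$ and a profile $h^\beta$ with the following properties.
\begin{enumerate}[(a)]
\item We have $\Lambda_{t^*-}\le R+K$ and $\Lambda_{t^*}\ge\alpha-K$. Moreover,
\[
\frac{t^*-1}{2\eps}=\int_\R(h^\beta-\bar q)^+dx+O(1/K),\qquad
c(\beta)\ge\int_\R h^\beta\,dx-O(1/K).
\]
\item For every interval $I\subset[10K,R+K]$, we have $\kappa_I(\beta)=\int_Ih^\beta\,dx+O(1/K)$.
\item Let $G$ be the union of $[K/2,8K]$ and at most $K$ subintervals of $[8K,R]$. Then there is a control $\beta$ with $c(\beta)=|G|+O(1/K)$ and $\|h^\beta-h_G\|_{L^1}=O(1/K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

We say that $\beta$ \emph{averts the collapse} if $t^*\ge T$. By part (a),
\begin{equation}\label{eq:dichotomy}
L_{T-}(\beta)\le2K^{-9}\ \text{ if $\beta$ averts the collapse},\qquad
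L_{T-}(\beta)\ge1-K^{-11}\ \text{ otherwise}.
\end{equation}

\section{Hardness of the mean-field control problem}\label{sec:hard}

An instance of Subset Sum consists of positive integers $w_1,\dots,w_n$ and $w\le W:=\sum_iw_i$, written in binary. It is \emph{solvable} if $w(S):=\sum_{i\in S}w_i$ equals $w$ for some $S\subset\{1,\dots,n\}$. Deciding this is NP-complete \cite{Karp}. In this section, we encode such an instance in $q^\circ$.

\subsection{The fixed cost of a subsidised range}

The fixed cost will be the constant
\[
\sigma=2\int_0^1\E|B_r|\,dr=\frac43\sqrt{\frac2\pi}\in(1,1.1).
\]

\begin{lemma}\label{lem:riesz}
For a Borel set $E\subset\R$ of finite measure, let $\Phi(E)=\int_0^1\int_\R(2H_r\one_E-1)^+dx\,dr$. Then $\Phi(E)\le|E|$. If $|E|\ge K$, then $\Phi(E)\le|E|-\sigma+\negl$.
\end{lemma}

\begin{proof}
The first claim follows from $(2y-1)^+\le y$ on $[0,1]$. For the second, fix $r$ and put $F=\{H_r\one_E>1/2\}$. Let $E^*$ and $F^*$ be the centred intervals of lengths $|E|$ and $|F|$. Since $p_r$ is symmetric decreasing, the Riesz rearrangement inequality \cite[Theorem 3.7]{LL} gives $\int_FH_r\one_E\le\int_{F^*}H_r\one_{E^*}$. Hence
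\[
\int(2H_r\one_E-1)^+=2\int_FH_r\one_E-|F|\le\int(2H_r\one_{E^*}-1)^+.
\]
Write $\ell=|E|$. We have $H_r\one_{E^*}\le1/2$ outside $E^*$, and $H_r\one_{E^*}\ge1/2-\pp(B_1>\ell/2)$ on $E^*$. Up to negligible errors, the right side therefore equals
\[
2\int_{E^*}H_r\one_{E^*}-\ell=2\,\E(\ell-|B_r|)^+-\ell=\ell-2\,\E|B_r|+\negl.
\]
Integrating over $r$ completes the proof.
\end{proof}

Let $K\ge W^4$ be a large perfect square, and choose $\hat\sigma\in K^{-1}\mathbb Z$ with $|\hat\sigma-\sigma|\le1/K$. Put
\[
\ell_i=K^2w_i,\qquad x_0=10K,\qquad x_i=x_{i-1}+\ell_i+4K.
\]
We divide the line into the \emph{cells} $U_0=(-\infty,x_0)$, $U_i=[x_{i-1},x_i)$ for $1\le i\le n$, and $U_\infty=[x_n,\infty)$. For $1\le i\le n$, let $G_i\subset I_i\subset U_i$ be the concentric intervals of lengths $\ell_i$ and $\ell_i+2K$. On $(-\infty,x_n+K)$ we set
\begin{equation}\label{eq:q}
q^\circ=\begin{cases}
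0&\text{on }(-\infty,7K),\\
1/2&\text{on }[7K,9K),\\
1/2-\hat\sigma/(2\ell_i)&\text{on }I_i,\quad 1\le i\le n,\\
2&\text{elsewhere.}
\end{cases}
\end{equation}
Note that $x_n=O(K^{9/4})$. The values on $[x_n+K,R)$ will be chosen later.

On $I_i$, a unit of delay costs slightly less than two units of money. The discount is chosen to repay the fixed cost just when the whole range is subsidised. To make this precise, let $e^*=\sigma/2-13K/2$. For a profile $h$ and $i\in\{0,\dots,n,\infty\}$, define
\[
c_i(h)=\int_{U_i}h,\qquad
e_i(h)=\int_{U_i}\big(h-2(h-\bar q)^+\big)-e^*\one_{\{i=0\}}.
\]
Then
\begin{equation}\label{eq:energy}
\int_\R h-2\int_\R(h-\bar q)^+=e^*+\sum_ie_i(h).
\end{equation}
For $S\subset\{1,\dots,n\}$, put $G(S)=[K/2,8K]\cup\bigcup_{i\in S}G_i$.

\begin{lemma}\label{lem:cells}
\begin{enumerate}[(a)]
\item For every profile $h$ and $1\le i\le n$,
\[
\dist\big(c_i(h)/\ell_i,\{0,1\}\big)\le2e_i(h)+O(1/K).
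\]
\item For every profile $h$ and $0\le i\le n$, we have $e_i(h)\ge-O(1/K)$.
\item For $h=h_{G(S)}$, we have $e_i(h)\le O(1/K)$ for all $i$. Up to negligible errors, $c_\infty(h)=0$ and $c_i(h)=\ell_i\one_S(i)$ for $1\le i\le n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We will use that
\begin{equation}\label{eq:wall}
q^\circ=2\text{ on }(x-3,x+3)\quad\Longrightarrow\quad
\bar q(x)\ge2\,\pp(|B_1|\le5/2)>1\ge h(x).
\end{equation}

(a) Let $E=\{h>\bar q\}\cap U_i$ and $\zeta=|E|/\ell_i$. By \eqref{eq:wall}, $E$ lies within distance $3$ of $I_i$. Thus $\zeta\le1+3/K$ and $\dist(E,U_i^c)\ge K-3$. By the symmetry of the heat kernel and $0\le a\le1$,
\begin{align}
\int_{U_i}h-2\int_Eh
&=\int_0^1\!\!\int a(r,\cdot)\,H_{1-r}(\one_{U_i}-2\one_E)\,dx\,dr\notag\\
&\ge-\int_0^1\!\!\int_{K/2}^{2R}\Big[(2H_r\one_E-1)^++\min\big(2H_r\one_E,H_r\one_{U_i^c}\big)\Big]dx\,dr.\label{eq:dual}
\end{align}
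The minimum contributes a negligible amount, since every point is far from $E$ or from $U_i^c$. On $U_i$ we also have $2\bar q\ge1-\hat\sigma/\ell_i-\negl$. Therefore
\[
e_i=\int_{U_i}h-2\int_Eh+2\int_E\bar q\ \ge\ |E|-\Phi(E)-\hat\sigma\zeta-\negl.
\]
Now apply Lemma \ref{lem:riesz}. If $|E|<K$, then $\zeta\le1/K$ and $e_i\ge-O(1/K)$. If $|E|\ge K$, then $e_i\ge\sigma(1-\zeta)-O(1/K)$. As $\sigma>1$, both cases give
\[
\dist(\zeta,\{0,1\})\le e_i+O(1/K),
\]
and in particular $e_i\ge-O(1/K)$. Finally,
\[
\big|c_i-|E|\big|\le\int_{U_i\setminus E}h+\int_E(1-h)=e_i+\int_E(1-2\bar q)\le e_i+2.
\]
Dividing by $\ell_i\ge K^2$ yields the claim.

(b) Only the case $i=0$ remains. Let
\[
E=[K/2,6K]\cup\big(\{h>\bar q\}\cap[6K,10K)\big),\qquad E'=(-\infty,K/2)\cup E.
\]
Then $E\subset[K/2,9K+3]$ by \eqref{eq:wall}. The integral of $\bar q$ over $(-\infty,6K]$ is negligible, so
\[
e_0+e^*\ge\int_{U_0}h-2\int_{E'}h+2\int_E\bar q-\negl.
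\]
Let $F$ be the union of $E$ and its reflection about $K/2$. Then $F\subset E'$ and $E'\setminus F\subset(-\infty,-5K)$. We apply \eqref{eq:dual} to $U_0$ and $E'$, and replace $E'$ by $F$ on its right side at negligible cost. The symmetry of $F$ and Lemma \ref{lem:riesz} give
\[
\int_{U_0}h-2\int_{E'}h\ge-\tfrac12\Phi(F)-\negl\ge-|E|+\tfrac\sigma2-\negl.
\]
Hence $e_0+e^*\ge\sigma/2-\int_E(1-2\bar q)-\negl$.

Let $\omega\ge0$ be obtained from $\one_{(-\infty,7K)}$ by the same symmetric smoothing that turns $q^\circ$ into $\bar q$. On $U_0$ we have $1-2\bar q\le\omega+\negl$, and $\int_{K/2}^\infty\omega=13K/2+\negl$. Thus $e_0\ge-\negl$.

(c) All relations in this paragraph hold up to negligible errors. The claims about $c_i$ follow because $G(S)$ stays at distance $2K$ from the endpoints of the cells. For $i=\infty$, and for $1\le i\le n$ outside $S$, we get $e_i\le c_i=0$. For $i\in S$, we have $\int_{G_i}h=\ell_i-\sigma/2$ and $2\int_{G_i}\bar q=\ell_i-\hat\sigma$. Hence
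\[
e_i\le c_i-2\int_{G_i}(h-\bar q)=\sigma-\hat\sigma.
\]
Finally, $c_0=15K/2$, $\int_{-\infty}^{8K}h=15K/2-\sigma/4$ and $2\int_{-\infty}^{8K}\bar q=K$. Hence
\[
e_0+e^*\le c_0-2\int_{-\infty}^{8K}(h-\bar q)=e^*.\qedhere
\]
\end{proof}

We now fix the horizon in \eqref{eq:param} by
\[
\xi=K^{-1/2},\qquad c^*=\tfrac{15}2K+K^2w,\qquad
2D=c^*+\tfrac{13}2K-\tfrac{\hat\sigma}2-\xi.
\]
Thus $2D=c^*-e^*-\xi+O(1/K)$. Let $\beta^S$ be the control given by Theorem \ref{thm:time}(c) for $G(S)$. The next result says that the collapse can be averted at a cost close to $c^*$ only by solving the Subset Sum instance, as long as $U_\infty$ contributes no delay.

\begin{proposition}\label{prop:rigid}
\begin{enumerate}[(a)]
\item If $w(S)\ge w$, then $\beta^S$ averts the collapse. If $w(S)=w$, then also $c(\beta^S)=c^*+O(1/K)$.
\item Suppose that $\beta$ averts the collapse, that $c(\beta)\le c^*+2\xi$, and that $h^\beta\le\bar q$ on $U_\infty$. Then $c(\beta)\ge c^*-2\xi$ and $c_\infty(h^\beta)\le4\xi$. Moreover, there is a set $S$ with $w(S)=w$ and
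\[
|c_i(h^\beta)/\ell_i-\one_S(i)|\le9\xi,\qquad1\le i\le n.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Since $n\le W\le K^{1/4}$, a sum of $O(n)$ errors of size $O(1/K)$ is $o(\xi)$ as $K\to\infty$.

(a) We have $|G(S)|=c^*+K^2(w(S)-w)$, which gives the cost. By Theorem \ref{thm:time}, \eqref{eq:energy} and Lemma \ref{lem:cells}(c),
\[
(t^*-1)/\eps\ge|G(S)|-e^*-o(\xi)>2D.
\]

(b) Write $h=h^\beta$. By Theorem \ref{thm:time}(a) and \eqref{eq:energy},
\[
\sum_ie_i\le\int h-c^*+\xi+O(1/K)\le c(\beta)-c^*+\xi+O(1/K)\le3\xi+O(1/K).
\]
Here $e_\infty=c_\infty\ge0$ by assumption, and the other $e_i$ are at least $-O(1/K)$. It follows that every $e_i$ is at most $4\xi$, that $c(\beta)\ge c^*-2\xi$, and that $\int h=c^*+O(\xi)$. Lemma \ref{lem:cells}(a) now provides a set $S$ satisfying the stated bound on the $c_i$. Since $c_0=O(K)$, we have $K^2w=\sum_{i=1}^nc_i+O(K)$. Thus
\[
|w-w(S)|\le9\xi W+O(1/K)<1,
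\]
and the two integers are equal.
\end{proof}

\subsection{NP-hardness}

An \emph{instance} of the bailout problem is a triple $(T,\gamma,f)$, where $T,\gamma>0$ are rational and $f$ is a step density with rational values and breakpoints. All numbers are written in binary.

\begin{theorem}\label{thm:np}
Fix rational $\alpha,b_{\max}>0$. There is a polynomial-time algorithm which maps a Subset Sum instance and a rational $\eta\in(0,1/2)$ to an instance $(T,\gamma,f)$ with the following properties. The density $f$ is supported in $[0,\alpha]$ and satisfies $\alpha\|f\|_\infty\le1+\eta$. Moreover:
\begin{enumerate}[(i)]
\item If the Subset Sum instance is solvable, then every minimiser of $J$ has $C_T\le\gamma$ and $L_{T-}\le\eta$.
\item If it is not, then every control with $C_T\le\gamma$, and in particular every minimiser of $J$, has $L_{T-}\ge1-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
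Let $K$ be the least power of $4$ that exceeds $W^4$, $1/\eta$ and a large constant depending on $\alpha b_{\max}$. In the units \eqref{eq:param}, we use \eqref{eq:q} with $q^\circ=2$ on $U_\infty$, and we set
\[
\gamma=\frac\eps\alpha(c^*+\xi).
\]
We then return to the prescribed $(\alpha,b_{\max})$ by \eqref{eq:scaling}, with a rational $\lambda$. The density has $O(n)$ steps, and all numbers have $O(\log K)$ digits. They can be computed in polynomial time, since $\hat\sigma$ requires only $O(\log K)$ digits of $\sigma$. The claims about $f$ follow from \eqref{eq:f}.

Every minimiser satisfies $C_T\le V\le J(0)\le\gamma$. If $w(S)=w$, then Proposition \ref{prop:rigid}(a), \eqref{eq:dichotomy} and $c^*+\xi\le R$ give
\begin{equation}\label{eq:gap}
\frac V\gamma\le\frac{c^*+O(1/K)}{c^*+\xi}+2K^{-9}\le1-K^{-4}.
\end{equation}
A control that does not avert the collapse has $J/\gamma\ge1-K^{-11}$. So every minimiser averts it, and (i) follows from \eqref{eq:dichotomy}.

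For (ii), note that $\bar q>1$ on $U_\infty$, and that $C_T(\beta)\le\gamma$ means $c(\beta)\le c^*+\xi$. If such a control averted the collapse, Proposition \ref{prop:rigid}(b) would yield a set $S$ with $w(S)=w$. Hence it does not, and \eqref{eq:dichotomy} applies.
\end{proof}

\begin{corollary}\label{cor:np}
Fix rational $\alpha,b_{\max}>0$. Unless $\mathrm P=\mathrm{NP}$, no algorithm does any of the following for all instances:
\begin{enumerate}[(a)]
\item return the loss $L_{T-}$ of some minimiser of $J$ to within $1/3$, in polynomial time;
\item return the infimum of $L_{T-}$ under a given rational budget for $C_T$ to within $1/3$, in polynomial time;
\item return $V$, or the value of \eqref{eq:constr} with $\delta=1/2$, to within $2^{-p}$, in time polynomial in $p$ and the input length.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\eta=1/10$ in Theorem \ref{thm:np}. This proves (a), and also (b) with budget $\gamma$.

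For (c), we have $V/\gamma\le1-K^{-4}$ in the solvable case by \eqref{eq:gap}, and $V/\gamma\ge1-K^{-11}$ otherwise. The constraint $L_{T-}\le1/2$ means that the collapse is averted, and $\beta^{\{1,\dots,n\}}$ satisfies it. By Proposition \ref{prop:rigid}, the infimum of $c$ under this constraint is at most $c^*+O(1/K)$ in the solvable case, and at least $c^*+2\xi$ otherwise. For both values, $p=O(\log K)$ digits separate the two cases.
\end{proof}

\subsection{Spurious local minimisers}

We now add one cheap range to the construction. A small subsidy to that range buys no delay to first order, so a local search has no reason to use it.

\begin{theorem}\label{thm:local}
Fix rational $\alpha,b_{\max}>0$. There is a constant $p$ such that, for every even $n\ge2$, there is an instance with the following properties. Its density has $O(n)$ steps, and its data are ratios of integers bounded by $n^p$. On a suitable reference space there are $\binom n{n/2}$ distinct controls $\hat\beta$, each of which satisfies
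\[
L_{T-}(\hat\beta)\le1/n,\qquad J(\hat\beta)\ge\tfrac32V,
\]
and $J(\beta)\ge J(\hat\beta)$ for all controls $\beta$ with $\E\int_0^T|\beta_t-\hat\beta_t|\,dt\le n^{-p}$.
\end{theorem}

\begin{proof}
Take $w_i=1$, $w=n/2$ and $K$ of order $n^4$, and work in the units \eqref{eq:param}. Put $\ell_*=\frac35K^2w$. On $U_\infty$, let $q^\circ=1/8$ on $I_*=[x_n+K,x_n+3K+\ell_*]$ and $q^\circ=2$ elsewhere. Set $\gamma=2c^*\eps/\alpha$, so that
\[
\hat J:=\frac\alpha\eps J=c+2c^*L_{T-}.
\]
By \eqref{eq:dichotomy}, $\hat J=c+O(1/K)$ if the collapse is averted, and $\hat J\ge\frac32c^*$ if it is not.

\underline{Step 1}: We bound $V$. Let $G_*$ be the interval of length $\ell_*$ concentric with $I_*$. Apply Theorem \ref{thm:time}(c) to $G=[K/2,8K]\cup G_*$. The resulting control has
\[
\frac{t^*-1}{2\eps}\ge\int_{G_*}(h_G-\bar q)-O(1/K)=\tfrac78\ell_*-O(1)=\tfrac{21}{40}K^2w-O(1).
\]
This exceeds $D=\frac12K^2w+O(K)$. Hence $\inf\hat J\le\ell_*+O(K)\le\frac23K^2w$.

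\underline{Step 2}: We minimise over separated classes. Write $\kappa_i=\kappa_{U_i}$ and $\kappa_*=\kappa_{[x_n,R+K]}$. For $|S|=n/2$, let $\mathcal U_S$ be the class of all controls, on all reference spaces, with
\[
\kappa_*\le\tfrac1{100},\qquad|\kappa_i/\ell_i-\one_S(i)|\le\tfrac14\quad(1\le i\le n).
\]
These classes are disjoint. By Theorem \ref{thm:time}(b),(c) and Lemma \ref{lem:cells}(c), $\mathcal U_S$ contains $\beta^S$. Each $\kappa_I$ is continuous under the convergence in (F2), because $A_1$ is a bounded, weakly continuous function of $\beta$, and $X_{0-}+B_1$ has no atoms. So $J$ attains its minimum over $\mathcal U_S$ at some $\hat\beta^S$. Since $\hat J(\hat\beta^S)\le\hat J(\beta^S)\le c^*+O(1/K)$, this control averts the collapse and has $c(\hat\beta^S)\le c^*+2\xi$.

\underline{Step 3}: We show that $\hat\beta^S$ lies in the interior of its class. Let $h$ be its profile, and suppose that $h(x)>\bar q(x)$ for some $x\in U_\infty$. By \eqref{eq:wall}, $x$ is within distance $3$ of $I_*$, and so $h(x)>1/9$. As $h$ is $1$-Lipschitz, Theorem \ref{thm:time}(b) gives $\kappa_*\ge1/81-O(1/K)$, a contradiction.

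Proposition \ref{prop:rigid}(b) therefore applies, and the set it provides must be $S$. We obtain
\[
\hat J(\hat\beta^S)\ge c^*-2\xi\ge K^2w,\qquad
\kappa_*\le5\xi,\qquad|\kappa_i/\ell_i-\one_S(i)|\le10\xi.
\]
Together with Step 1, the first bound gives $J(\hat\beta^S)\ge\frac32V$. For any control $\beta$ on the same space,
\[
|\kappa_I(\beta)-\kappa_I(\hat\beta^S)|\le\frac\alpha\eps\,\E\int_0^T|\beta_t-\hat\beta^S_t|\,dt.
\]
So the $L^1$ ball of radius $\eps/(200\alpha)$ around $\hat\beta^S$ lies in $\mathcal U_S$, and $\hat\beta^S$ minimises $J$ on it.

The functionals $J$ and $\kappa_I$ depend only on the law of $(X_{0-},B,\beta)$. We may thus realise all $\hat\beta^S$ on one reference space, conditionally independently given $(X_{0-},B)$, by the Yamada--Watanabe construction \cite[Section 5.3.D]{KS}. After the scaling \eqref{eq:scaling}, the numerators and denominators of the data and of the radius are bounded by a fixed power of $K$, and hence of $n$.
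\end{proof}

\begin{remark}\label{rem:scope}
Subset Sum is only weakly NP-hard, and Theorem \ref{thm:np} relies on data specified to many digits. It does not exclude algorithms that approximate $V$ in time polynomial in the inverse accuracy. We make no claim about the complexity in the weak feedback regime itself, or about the particular examples computed in \cite{CRR}. In our instances the difficulty lies in choosing the strategy: for a given $S$ with $w(S)=w$, Proposition \ref{prop:rigid}(a) certifies the cost and the success of $\beta^S$ without solving any equation.
\end{remark}

\appendix

\section{Proofs}\label{app}

\subsection{Notation}

We work in the setting of Section \ref{sec:family} and fix a control $\beta$. Write $\bP=\alpha\pp$, $\bE=\alpha\E$ and $\Lambda_{0-}=0$. Define
\begin{gather*}
m(t,x)=x-\bP(Z_t\le x),\qquad v(t,x)=\bP(Z_{t\wedge\tau}\le x)-x,\\
g(t,x)=\bP(\tau<t,\ Z_t>x),\qquad s(x)=\inf\{t\ge0:\Lambda_t>x\}.
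\end{gather*}
Since $A$ is bounded, $\tau$ is almost surely finite, so $s(x)<\infty$ for $0\le x<\alpha$.

Let $\hat a(r,y)\in[0,1]$ be a jointly measurable version of $\E[\beta_r/\eps\mid Z_r=y]$, and put
\[
\hat h=\int_0^1H_{1-r}\,\hat a(r,\cdot)\,dr.
\]
Like a profile, $\hat h$ is $1$-Lipschitz with values in $[0,1]$. The functions $q$ and $\bar q$ are $2$-Lipschitz.

We have $A\le2\eps$ and $\alpha\le K^{14}$. By Gaussian tail bounds, the following two events therefore have negligible $\bP$-measure: $Z$ oscillates by at least $K$ on $[0,2]$; and $Z$ oscillates by at least $K^{-4}$ on a given deterministic interval of length $O(\eps R)=O(K^{-10})$.

\subsection{The process without absorption}

\begin{lemma}\label{lem:free}
Let $0\le t\le2$.
\begin{enumerate}[(i)]
\item Under $\bP$, $Z_t$ has a density $u(t,\cdot)\le2$, and $u(t,\cdot)=1+O(\eps)$ on $[2K,\alpha-K]$.
\item We have $m(t,\cdot)\le2\eps$ on $[2K,\alpha-K]$, and $m(t,\cdot)<0$ on $[R+K,\alpha-K]$.
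\item On $[3K,2R]$, we have $m(t,\cdot)=\eps(\hat h-\bar q)+O(\eps^2+\eps|t-1|^{1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The density exists by Girsanov's theorem. It\^o's formula applied to $H_{t-r}\varphi(Z_r)$, for test functions $\varphi$, yields
\begin{equation}\label{eq:duhamel}
u(t,\cdot)=H_t(\alpha f)-\eps\int_0^tp'_{t-r}*(\hat au)(r,\cdot)\,dr.
\end{equation}
Let $(Q\phi)(t)=\eps\int_0^t|p'_{t-r}|*\phi(r)\,dr$. This positive operator has norm at most $3\eps$ for both $\sup_{t\le2}\|\cdot\|_{L^1}$ and $\sup_{t\le2}\|\cdot\|_{L^\infty}$. We iterate the inequality $u\le H_\cdot(\alpha f)+Qu$. The remainder $Q^ku$ tends to zero in the first norm, so $u\le\|\alpha f\|_\infty/(1-3\eps)\le2$. Then \eqref{eq:duhamel} gives $|u(t,\cdot)-H_t(\alpha f)|\le6\eps$. It remains to note that $\alpha f=1+O(\eps)$ on $(K,\alpha-2\eps)$.

(ii) We have
\[
m(t,x)=H_tm(0,\cdot)(x)+\bP(X_{0-}+B_t\le x<Z_t).
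\]
For $x\in[2K,\alpha-K]$, the first term is $-\eps H_tq(x)+\negl$ by \eqref{eq:cdf}. The second is at most $\eps T\|\alpha f\|_\infty\le3\eps/2$. Both claims follow, since $H_tq\ge0$ and $H_tq=2+\negl$ on $[R+K,\infty)$.

(iii) Integrating \eqref{eq:duhamel} in space gives
\[
m(t,\cdot)=H_tm(0,\cdot)+\eps\int_0^tH_{t-r}(\hat au)(r,\cdot)\,dr.
\]
By (i), on $[3K,2R]$ this equals $-\eps H_tq+\eps\int_0^tH_{t-r}\hat a(r,\cdot)\,dr+O(\eps^2)$. Replacing $t$ by $1$ costs $O(\eps|t-1|^{1/2})$, because $q$ is Lipschitz and $\|p_{r+\rho}-p_r\|_{L^1}=O(\sqrt{\rho/r})$.
\end{proof}

\subsection{The absorbed process}

\begin{lemma}\label{lem:abs}
\begin{enumerate}[(i)]
\item If $x\ge\Lambda_{t-}$, then $v(t,x)=g(t,x)-m(t,x)$. Moreover, $v(t,\Lambda_{t-})=0$.
\item For $0\le x<\alpha$, the function $v(\cdot,x)$ is constant on $[s(x),\infty)$. Its value $j(x)$ there is nonnegative.
\item If $t\le2$ and $x\ge\Lambda_{t-}$, then $v(t,x)\le\eps H_tq(x)$.
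\end{enumerate}
\end{lemma}

\begin{proof}
Since $Z$ is continuous, $Z_t\ge\Lambda_{t-}$ on $\{\tau\ge t\}$. Also $Z_\tau\le\Lambda_\tau$.

(i) For $x\ge\Lambda_{t-}$, we have $\{Z_{t\wedge\tau}\le x\}=\{\tau<t\}\cup\{Z_t\le x\}$. This gives the first claim. For $x=\Lambda_{t-}$, the event differs from $\{\tau<t\}$ only within the null set $\{Z_t=x\}$, and $\bP(\tau<t)=\Lambda_{t-}$.

(ii) Put $t_0=s(x)$, so that $\Lambda_{t_0-}\le x\le\Lambda_{t_0}$. On $\{\tau>t_0\}$, we have $Z_{t\wedge\tau}>x$ for all $t\ge t_0$. This proves that $v(\cdot,x)$ is constant from $t_0$ on.

Suppose that $j(x)<0$, that is, $\bP(\tau<t_0\text{ or }Z_{t_0}\le x)<x$. By path continuity there is a $\rho>0$ with
\[
\bP\Big(\tau<t_0\ \text{ or }\min_{[t_0,t_0+\rho]}Z\le x\Big)\le x.
\]
Let $\ell$ equal $\Lambda$ on $[0,t_0)$, $x$ on $[t_0,t_0+\rho)$, and $\alpha$ afterwards. Then $\Gamma[\ell]\le\ell$. By (F1), $\Lambda\le x$ on $[t_0,t_0+\rho)$, which contradicts the definition of $t_0$.

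(iii) Let $k$ be a smooth probability density supported in $(0,\rho)$, and let $\Psi(y)=\int_y^\infty k$. Define
\[
v_\rho(t,x)=\int\big(v(t,x+z)-\eps H_tq(x+z)\big)k(z)\,dz.
\]
The part involving $v$ equals $\bE\,\Psi(Z_{t\wedge\tau}-x)-x$ up to a constant. So $v_\rho$ and $\partial_{xx}v_\rho$ are continuous, and $v_\rho\to-\infty$ as $x\to\infty$, uniformly in $t$. The set $\mathcal D=\{(t,x):0\le t\le2,\ x\ge\Lambda_{t-}\}$ is closed, since $t\mapsto\Lambda_{t-}$ is lower semicontinuous.

Let $(t,x)\in\mathcal D$. We have $\beta\Psi'\le0$, and $\Psi''(Z_\tau-x)=0$ on $\{\tau<t\}$. It\^o's formula therefore gives
\begin{equation}\label{eq:sub}
v_\rho(t,x)-v_\rho(t',x)\le\frac12\int_{t'}^t\partial_{xx}v_\rho(r,x)\,dr,\qquad0\le t'<t.
\end{equation}
Now let $(t,x)$ maximise $v_\rho(t,x)-\rho t$ over $\mathcal D$. Suppose that $t>0$ and $x>\Lambda_{t-}$. Then $\partial_{xx}v_\rho(t,x)\le0$. The left side of \eqref{eq:sub} is at least $\rho(t-t')$, since $(t',x)\in\mathcal D$. Letting $t'\uparrow t$ gives a contradiction.

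Hence $t=0$ or $x=\Lambda_{t-}$. In the first case $v_\rho(t,x)\le0$, because $v(0,\cdot)\le\eps q$ on $[0,\infty)$. In the second case, (i) and $u\le2$ give $v(t,x+z)\le z$ for $z\ge0$, so $v_\rho(t,x)\le\rho$. Thus $v_\rho\le3\rho$ on $\mathcal D$. We let $\rho\downarrow0$ and use the right-continuity of $v(t,\cdot)$.
\end{proof}

Parts (ii) and (iii) together show that
\begin{equation}\label{eq:vbound}
v(2,x)\le\eps H_{2\wedge s(x)}q(x)\le2\eps,\qquad0\le x<\alpha.
\end{equation}

\subsection{Passage times of the loss}

Let $\chi:[0,\infty)\to\R$ be continuous, piecewise affine and supported in $[0,2R]$. Put $\psi(y)=\int_y^\infty\chi$. For $Y\ge0$, we have $\bE\,\psi(Y)=\int_0^\infty\chi(x)\bP(Y\le x)\,dx$. It\^o's formula for $\psi(Z_{t\wedge\tau})$ on $[0,2]$, together with \eqref{eq:cdf}, thus yields
\begin{equation}\label{eq:ito}
-\frac12\bE\int_0^{2\wedge\tau}\chi'(Z_t)\,dt
=\int_0^\infty\chi\,\big(v(2,\cdot)+\vartheta-\eps q\big)\,dx+\bE\int_0^\tau\beta_t\chi(Z_t)\,dt.
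\end{equation}
Let $\chi_z$ be equal to $1$ on $(-\infty,z]$, equal to $0$ on $[z+K,\infty)$, and affine in between. We set $t^*=s(R+K)$ and $\chi^*=\chi_{R+K}$.

\begin{lemma}\label{lem:passage}
We have $\Lambda_{t^*-}\le R+K$ and $\Lambda_{t^*}\ge\alpha-K$. For $4K\le x\le2R$, we have $s(x)=1+O(\eps R)$. Furthermore,
\begin{gather}
t^*=1+2\int_0^\infty\chi^*(j-\eps q)\,dx+2\,\bE\int_0^\tau\beta_t\chi^*(Z_t)\,dt+O(\eps/K),\label{eq:tstar}\\
\bE\int_0^{2\wedge\tau}\one_{\{Z_t\le5K\}}\,dt=\tfrac92K+O(1/K).\label{eq:occ}
\end{gather}
\end{lemma}

\begin{proof}
Let $3K\le z\le R+K$ and $t\le2$, and write $y=\Lambda_{t-}$. If $y<z+K$, then
\[
\bP(\tau\ge t,\ z<Z_t\le z+K)=K\chi_z(y)+v(t,z+K)-v(t,z\vee y).
\]
At both points, $-2\eps\le-m\le v\le2\eps$ by Lemmas \ref{lem:free}(ii) and \ref{lem:abs}. If $y\ge z+K$, the left side and $\chi_z(y)$ both vanish. Hence \eqref{eq:ito} becomes
\begin{equation}\label{eq:balance}
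\int_0^2\chi_z(\Lambda_t)\,dt=1+2\int_0^\infty\chi_z\big(v(2,\cdot)-\eps q\big)dx
+2\,\bE\int_0^\tau\beta_t\chi_z(Z_t)\,dt+O(\eps/K).
\end{equation}

Take $z=R+K$. The left side is at least $t^*\wedge2$. The right side is at most $1+O(\eps R)$, by \eqref{eq:vbound}, $u\le2$, and $Z_t\ge0$ for $t\le\tau$. So $t^*\le1+O(\eps R)$.

By Lemma \ref{lem:abs}(i), $m(t,\Lambda_{t-})=g(t,\Lambda_{t-})\ge0$. Lemma \ref{lem:free}(ii) then shows that $\Lambda_{t-}\notin[R+K,\alpha-K]$ for all $t\le2$. Thus $\Lambda_{t-}>\alpha-K$ for $t\in(t^*,2]$, and $\Lambda_{t^*}\ge\alpha-K$ by right-continuity. The bound on $\Lambda_{t^*-}$ holds by definition.

It follows that $s(x)\le t^*$ and $v(2,x)=j(x)$ for $x\le2R$. For $z=R+K$, the left side of \eqref{eq:balance} is now exactly $t^*$, which proves \eqref{eq:tstar}.

Next take $z=3K$. The left side of \eqref{eq:balance} is at most $s(4K)$. Since $j\ge0$ and $q=0$ on $[0,4K]$, we obtain $s(4K)\ge1-O(\eps/K)$. As $s$ is nondecreasing, the claim about $s(x)$ follows.

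Finally, take $\chi(x)=(5K-x)^+$ in \eqref{eq:ito}. On $[0,5K]$, $q$ vanishes and $j$ is negligible by \eqref{eq:vbound}. The control term is $O(\eps K^2)$, and $\int\chi\vartheta=9K/4$. This gives \eqref{eq:occ}.
\end{proof}

The function $j$ measures the overshoot of the cascade at each level. We can identify it without any regularity of $\Lambda$.

\begin{lemma}\label{lem:j}
On $[0,2R]$, we have $j=\eps(\bar q-\hat h)^++O(\eps K^{-4})$.
\end{lemma}

\begin{proof}
On $[0,6K]$, both $\bar q$ and $j$ are negligible, the latter by \eqref{eq:vbound}. Let $x>6K$, $t=s(x)$ and $y=\Lambda_{t-}\le x$. By Lemmas \ref{lem:passage} and \ref{lem:free}(iii),
\begin{equation}\label{eq:mfrozen}
m(t,\cdot)=\eps(\hat h-\bar q)+O(\eps K^{-5})\quad\text{on }[3K,2R].
\end{equation}
By Lemma \ref{lem:abs}, $-m(t,x)=j(x)-g(t,x)$, where $j$ and $g$ are nonnegative. Hence
\[
j(x)-(-m(t,x))^+=\min\big(j(x),g(t,x)\big)\ge0,
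\]
and it suffices to show that this minimum is $O(\eps K^{-4})$.

Suppose first that $x-y\le K^{-4}$. Then \eqref{eq:mfrozen} and the Lipschitz bounds give
\[
j(x)\le g(t,y)-m(t,x)=m(t,y)-m(t,x)=O(\eps K^{-4}).
\]
Now suppose that $x-y>K^{-4}$, and consider the event $\{\tau<t,\ Z_t>x\}$. If $\tau<s(4K)$, then $Z_\tau\le4K$, so $Z$ rises by $2K$ within $[0,2]$. Otherwise, since $Z_\tau\le y$, the process $Z$ rises by $K^{-4}$ within the deterministic interval $[s(4K),t]$. This interval has length $O(\eps R)$. Hence $g(t,x)$ is negligible.
\end{proof}

\subsection{Proof of Theorem \ref{thm:time}}

\begin{proof}
\underline{Step 1}: We define the profile. The normalised payments to surviving banks below the level $5K$ are
\[
c_{\rm low}=\eps^{-1}\bE\int_0^\tau\beta_t\one_{\{Z_t\le5K\}}\,dt.
\]
By \eqref{eq:occ}, $c_{\rm low}\le\frac92K+O(1/K)$. Let $h^\beta$ be the profile generated by
\[
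a(r,y)=\begin{cases}
\min\big(1,\,2c_{\rm low}/(9K)\big),&K/2\le y\le5K,\\
\hat a(r,y),&5K<y\le2R,\\
0,&\text{otherwise.}
\end{cases}
\]
The integral of $a$ over $[0,1]\times[K/2,5K]$ is $c_{\rm low}+O(1/K)$. By Lemma \ref{lem:free}(i),
\begin{equation}\label{eq:cost}
c(\beta)\ge c_{\rm low}+\int_0^1\!\!\int_{5K}^{2R}\hat au\,dy\,dr=\int_\R h^\beta\,dx+O(1/K).
\end{equation}
This is the cost bound in (a).

Above the level $5K$, payments after default or after time $1$ do not matter, because
\begin{equation}\label{eq:dead}
\int_0^T\bP\big(5K<Z_t\le2R,\ t\ge\tau\wedge1\big)\,dt=O(\eps R^2)=O(1/K).
\end{equation}
Indeed, for $t<s(4K)\wedge1$ the event requires $Z$ to rise by $K$ after $\tau$, so its measure is negligible. The remaining times form an interval of length $O(\eps R)$, on which the integrand is at most $4R$. Consequently,
\begin{equation}\label{eq:pay}
\eps^{-1}\bE\int_0^\tau\beta_t\chi^*(Z_t)\,dt
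=\int_0^1\!\!\int\chi^*a\,dy\,dr+O(1/K)=\int\chi^*h^\beta\,dx+O(1/K).
\end{equation}
The second equality uses $\|H_r\chi^*-\chi^*\|_{L^1}\le r/K$, which holds because $(\chi^*)''$ is a measure of total variation $2/K$.

\underline{Step 2}: We prove the formula for $t^*$. We have $\int_\R(\bar q-q)=2\,\E B_1=0$, and the integral of $|\bar q-q|$ outside $[0,R+K]$ is negligible. So $q$ may be replaced by $\bar q$ in \eqref{eq:tstar}. By Lemma \ref{lem:j} and $RK^{-4}=1/K$,
\[
\eps^{-1}\int_0^\infty\chi^*(j-\eps q)\,dx=-\int_\R\chi^*\min(\hat h,\bar q)\,dx+O(1/K).
\]
Here $\hat h$ may be replaced by $h^\beta$. Their difference is negligible on $[6K,R+2K]$, and the integral of $\bar q$ over $(-\infty,6K]$ is negligible. Inserting this and \eqref{eq:pay} into \eqref{eq:tstar} gives
\[
\frac{t^*-1}{2\eps}=\int_\R\chi^*(h^\beta-\bar q)^+dx+O(1/K).
\]
The factor $\chi^*$ can be dropped, since $\bar q>1$ wherever $\chi^*\ne1$. Together with Lemma \ref{lem:passage}, this proves (a).

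\underline{Step 3}: We prove (b). The integral of $H_{1-r}\one_I$ outside $(5K,2R]$ is negligible. By Lemma \ref{lem:free}(i) and the independence of $B_1-B_r$ from $\mathcal F_r$,
\[
\int_Ih^\beta=\int_0^1\!\!\int a\,H_{1-r}\one_I\,dy\,dr
=\eps^{-1}\int_0^1\bE\big[\beta_r\one_I(X_{0-}+B_1+A_r)\big]dr+O(\eps R).
\]
We have $0\le A_r\le\eps$, and the density of $X_{0-}+B_1$ under $\bP$ is at most $2$. Deleting $A_r$ therefore changes the right side by $O(\eps)$, and it leaves $\kappa_I(\beta)$.

\underline{Step 4}: We prove (c). Let $G'=G\cup(-\infty,K/2)$ and
\[
\beta'_t=\eps\one_{\{t\le1\}}\one_{G'}(X_{0-}+B_t).
\]
Denote the associated objects by $Z'$, $\Gamma'$, $\Lambda'$ and $\tau'$. We take $\beta_t=\beta'_t\one_{\{t<\tau'\}}$.

Since $Z=Z'$ up to $\tau'$, we have $\Gamma[\Lambda']=\Lambda'$, and so $\Lambda\le\Lambda'$. Since $Z\le Z'$, we have $\Gamma'[\Lambda]\le\Lambda$, and so $\Lambda'\le\Lambda$ by (F1). Thus $\Lambda=\Lambda'$ and $\tau=\tau'$.

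The control $\beta$ vanishes after $\tau\wedge1$ and whenever $Z_t>2R$. Hence the inequality in \eqref{eq:cost} is an equality. Moreover, $c_{\rm low}=\bE\int_0^{1\wedge\tau}\one_{\{Z_t\le5K\}}dt$. No surviving bank lies below $5K$ after $t^*=1+O(\eps R)$, so \eqref{eq:occ} and $u\le2$ give $c_{\rm low}=\frac92K+O(1/K)$.

For $t<\tau\wedge1$, we have $\beta_t/\eps=\one_{G'}(Z_t)$ unless $Z_t$ is within $\eps$ of one of the $O(K)$ endpoints of $G'$. With \eqref{eq:dead} and Lemma \ref{lem:free}(i), this shows that
\[
\int_0^1\!\!\int_\R|a(r,y)-\one_G(y)|\,dy\,dr=O(1/K).
\]
Hence $\|h^\beta-h_G\|_{L^1}=O(1/K)$ and $c(\beta)=|G|+O(1/K)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BFH} T.~Blore, D.~G.~M.~Flynn and B.~Hambly, \emph{Particle systems and the supercooled Stefan problem with non-integrable initial data}, arXiv:2507.16703.

\bibitem{BH} T.~Blore and B.~Hambly, \emph{A transform approach to the supercooled Stefan problem}, arXiv:2609.24297.

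\bibitem{CRR} C.~Cuchiero, C.~Reisinger and S.~Rigger, \emph{Optimal bailout strategies resulting from the drift controlled supercooled Stefan problem}, arXiv:2111.01783.

\bibitem{CRS} C.~Cuchiero, S.~Rigger and S.~Svaluto-Ferro, \emph{Propagation of minimality in the supercooled Stefan problem}, Ann. Appl. Probab. \textbf{33} (2023).

\bibitem{DVV} K.~Dasaratha, S.~S.~Venkatesh and R.~Vohra, \emph{Optimal bailouts in diversified financial networks}, arXiv:2406.12818.

\bibitem{DNS} F.~Delarue, S.~Nadtochiy and M.~Shkolnikov, \emph{Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness}, Probab. Math. Phys. \textbf{3} (2022).

\bibitem{DT} A.~Dembo and L.-C.~Tsai, \emph{Criticality of a randomly-driven front}, Arch. Ration. Mech. Anal. \textbf{233} (2019).

\bibitem{EW} B.~Egressy and R.~Wattenhofer, \emph{Bailouts in financial networks}, arXiv:2106.12315.

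\bibitem{FP} A.~Fasano and M.~Primicerio, \emph{A critical case for the solvability of Stefan-like problems}, Math. Methods Appl. Sci. \textbf{5} (1983).

\bibitem{HJ} B.~Hambly and P.~Jettkant, \emph{Control of McKean--Vlasov SDEs with contagion through killing at a state-dependent intensity}, arXiv:2310.15854.

\bibitem{HLS} B.~Hambly, S.~Ledger and A.~S{\o}jmark, \emph{A McKean--Vlasov equation with positive feedback and blow-ups}, Ann. Appl. Probab. \textbf{29} (2019).

\bibitem{JP} M.~O.~Jackson and A.~Pernoud, \emph{Credit freezes, equilibrium multiplicity, and optimal bailouts in financial networks}, arXiv:2012.12861.

\bibitem{KS} I.~Karatzas and S.~E.~Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed., Springer, 1991.

\bibitem{Karp} R.~M.~Karp, \emph{Reducibility among combinatorial problems}, in Complexity of Computer Computations, Plenum, 1972.

\bibitem{KM} A.~Klages-Mundt and A.~Minca, \emph{Optimal intervention in economic networks using influence maximization methods}, European J. Oper. Res. \textbf{300} (2022).

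\bibitem{LS} S.~Ledger and A.~S{\o}jmark, \emph{Uniqueness for contagious McKean--Vlasov systems in the weak feedback regime}, Bull. Lond. Math. Soc. \textbf{52} (2020).

\bibitem{Ledoux} M.~Ledoux, \emph{Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space}, Bull. Sci. Math. \textbf{118} (1994).

\bibitem{LL} E.~H.~Lieb and M.~Loss, \emph{Analysis}, 2nd ed., American Mathematical Society, 2001.

\bibitem{NS} S.~Nadtochiy and M.~Shkolnikov, \emph{Particle systems with singular interaction through hitting times: application in systemic risk modeling}, Ann. Appl. Probab. \textbf{29} (2019).

\bibitem{RSZ} C.~Reisinger, W.~Stockinger and Y.~Zhang, \emph{Linear convergence of a policy gradient method for some finite horizon continuous time control problems}, SIAM J. Control Optim. \textbf{61} (2023).

\bibitem{Sahni} S.~Sahni, \emph{Computationally related problems}, SIAM J. Comput. \textbf{3} (1974).

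\end{thebibliography}

\end{document}
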